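# Minimax estimation in the partial linear model when both components depend on the same curve

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual theory of the semi-functional partial linear model $Y=X^\top\beta+m(T)+\varepsilon$ requires that the scalar covariates $X$ are not determined by the curve $T$. We remove this requirement for jointly Gaussian $(X,T)$, and for point values of a scalar elliptic diffusion with regular coefficients, when $m$ is an arbitrary Lipschitz operator on a Hilbert space. We characterize the identifiability of $\beta$. Whenever it holds, an untuned ridge regression that ignores the nonlinearity of $m$ attains the minimax rate. If covariates and errors are Gaussian, the minimax risk is moreover asymptotically equal, constant included, to that of the submodel in which $m$ is affine. For interior point values of a Brownian motion or of such a diffusion the rate is $n^{-1/4}$, and it is still attained when the points are unknown.

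**Keywords** Functional data · Identifiability · Minimax risk · Partial linear regression · Points of impact

**Mathematics Subject Classification** 62G08 · 62G20 · 62R10

## 1 Introduction

Partial linear regression (Engle et al. 1986; Robinson 1988; Speckman 1988) measures the effect of a few covariates $X$ while adjusting nonparametrically for another variable $T$. Aneiros-Pérez and Vieu (2006) allowed $T$ to be a curve, and Aneiros-Pérez and Vieu (2011) made the method automatic by cross-validation. This theory rests on the invertibility of
$$\mathbf B=E\{\operatorname{Var}(X\mid T)\}.$$
Remark 1 of the latter paper notes that this rules out problems in which $X$ and $T$ come from one functional variable, and leaves them open. A typical question of this kind is the effect of the absorbance at one wavelength, adjusted for the whole spectrum. Here $\mathbf B=0$, so partialling out $T$ leaves nothing of $X$.

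Answers are known when the global effect $m$ is absent or linear. McKeague and Sen (2010) treat one point of impact with $m=0$. Poß et al. (2020) allow a nonlinear function of finitely many point values, with no term in the whole curve. Kneip et al. (2016) combine point values with a linear $m$, and obtain identifiability and rates of convergence. Kneip et al. (2026) characterize when a point value can be separated from a linear $m$, and study a spline estimator. We know of no corresponding theory for a nonparametric $m$. One might expect very slow rates, because in infinite dimension $m$ itself cannot in general be estimated at any polynomial rate (Mas 2012; Meister 2016).

We show that the nonlinearity of a Lipschitz $m$ does not affect the rate for $\beta$, under assumptions satisfied by all jointly Gaussian $(X,T)$ and by point values of regular diffusions. The role of $\mathbf B$ is taken by a regularized partial covariance $J(1/n)$. The minimax mean squared error has the order of $J(1/n)^{-1}/n$, and one estimator attains it without knowing the law of the curves. For Gaussian covariates and errors we prove more: the ratio of the minimax risks over Lipschitz and over affine operators tends to one. Apart from identifiability, this needs no condition on the covariance.

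Two known ideas are used. Linear fits to Gaussian regressors remain meaningful under a nonlinear link (Brillinger 1982; Li and Duan 1989), a fact that Poß et al. (2020) apply to points of impact. In correctly specified linear models, ridge estimators are minimax among linear estimators and nearly minimax overall (Li 1982; Donoho 1994). Our main technical steps are an analysis of misspecified ridge regression whose effective dimension is only $o(n)$, an entropy argument that turns the nonlinear experiment into a Gaussian shift, and a substitute for the Gaussian projection property for diffusions.

Section 2 defines the model and the estimator, and Sect. 3 gives a rule for finding unknown points of impact. The general results are in Sect. 4. They are applied to point values in Sect. 5, and Sect. 6 concludes. All proofs are in the Appendix.

## 2 The model and estimators

We observe $n$ independent copies of $(Y,X,T)$, where
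$$Y=X^\top\beta+m(T)+\varepsilon,\qquad E(\varepsilon\mid X,T)=0. \tag{1}$$
Here $X\in\mathbb R^p$, and $T$ belongs to a separable Hilbert space $\mathcal H$. Semi-metrics built from derivatives or from fixed projections fit this setting after passing to the completed quotient space. Hilbert norms are written $|\cdot|$, operator norms $\|\cdot\|$, and $L^q$ norms of random variables $\|\cdot\|_q$. The law of $(X,T)$ is $P$, and $X$ may be a function of $T$. The target is $c^\top\beta$ for a fixed $c\ne0$.

Put $V=(1,X,T)\in\mathbb R\times\mathbb R^p\times\mathcal H$. Our estimator $\hat\beta$ is the middle component of
$$\hat\theta=\arg\min_\theta\Big\{\sum_{i=1}^n(Y_i-\langle\theta,V_i\rangle)^2+|\theta|^2\Big\}. \tag{2}$$
Let $\hat\beta^{(i)}$ be obtained by deleting the $i$th term of the sum. For confidence intervals we use
$$\hat s^2=\sum_{i=1}^n\{c^\top(\hat\beta-\hat\beta^{(i)})\}^2,\qquad \hat w=(\hat\Sigma+n^{-1})^{-1}\bar c,$$
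where $\hat\Sigma=n^{-1}\sum_iV_i\otimes V_i$ and $\bar c=(0,c,0)$.

For $\lambda>0$, define the symmetric $p\times p$ matrix $J(\lambda)$ by
$$\gamma^\top J(\lambda)\gamma=\min_{b\in\mathcal H}\big\{\operatorname{Var}(\gamma^\top X+\langle b,T\rangle)+\lambda|b|^2\big\}, \tag{3}$$
and put $v_n=c^\top J(1/n)^{-1}c/n$ when the inverse exists.

Fix $L,M>0$. Let $\Theta$ be the set of pairs $(\beta,m)$ such that $|\beta|\le M$, $|EY|\le M$ and $m$ is $L$-Lipschitz. For $N(0,\sigma^2)$ errors independent of $(X,T)$, set
$$\mathcal R_n=\inf_{\hat\psi}\sup_\Theta E(\hat\psi-c^\top\beta)^2.$$
Define $\mathcal R_n^{\rm lin}$ in the same way with $m$ restricted to be affine. The estimators in these infima may depend on $P,\sigma,L,M$, whereas (2) does not.

## 3 Selection of the points of impact

Suppose that $T$ is a curve on $[0,1]$ and that $X_j=T(\tau_j)$. The number $p$ and the points $\tau_j$ are now unknown, but the points lie in the interior of a known compact interval $I\subset(0,1)$. Let $\hat S_\delta(s)$ be the least squares slope, computed on the first half of the sample, of $Y$ on
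$$Z_\delta(s)=2T(s)-T(s-\delta)-T(s+\delta).$$

### 3.1 Global screening rule

This step is a variant of the algorithm of Kneip et al. (2016). Take $\delta_0=n^{-1/6}$ and a grid of mesh $\delta_0^2$ in $I$. Select the grid point that maximizes $|\hat S_{\delta_0}|$, provided the maximum exceeds $1/\log n$. Delete all grid points within $2\sqrt{\delta_0}$ of it, and repeat. The number of selected points is $\hat p$.

### 3.2 Local refinement rule

For each selected point, record the sign of its slope and round the point to the nearest $s_0\in(\delta_0/4)\mathbb Z$. Put $\delta_k=2^{-k}\delta_0$. Let $s_{k+1}$ maximize the recorded sign times $\hat S_{\delta_k}$ over the five points $s_k+i\delta_k/4$, $|i|\le2$. The estimated location is $\lim_ks_k$. Finally, compute (2) on the second half of the sample, with covariates $T(\hat\tau_j)$.

## 4 Asymptotic optimality of the estimators

### 4.1 Assumptions

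Let $\Sigma=E(V\otimes V)$ and $\xi_\lambda=(\Sigma+\lambda)^{-1/2}V$. Put
$$D(\lambda)=E|\xi_\lambda|^2,\qquad Q(\lambda)=\sup_{F=F^*,\ \|F\|\le1}\operatorname{Var}\langle\xi_\lambda,F\xi_\lambda\rangle.$$
We assume that, for some constants $\sigma_0,K,\kappa>0$:
$$E(\varepsilon^2\mid X,T)\ge\sigma_0^2\quad\text{and}\quad\|\varepsilon\|_8\le K. \tag{4}$$
$$E|V|^2<\infty,\quad\text{and}\quad\|\langle x,V\rangle\|_8\le K\|\langle x,V\rangle\|_2\ \text{ for all }x. \tag{5}$$
$$\begin{gathered}\text{For each Lipschitz }m\text{ there are }a\in\mathbb R\text{ and }b\in\mathcal H\text{ such that}\\ |b|\le\kappa\operatorname{Lip}(m)\quad\text{and}\quad E[\{m(T)-a-\langle b,T\rangle\}V]=0.\end{gathered} \tag{6}$$
$$Q(\lambda)=O(1/\lambda)\quad\text{as }\lambda\to0. \tag{7}$$
The invertibility of $\mathbf B$ is replaced by the following condition:
$$\text{If }\gamma^\top X=a+\langle b,T\rangle\text{ a.s. for some }a\in\mathbb R,\ b\in\mathcal H,\text{ then }\gamma=0. \tag{8}$$

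**Remark 1** No small ball probability or covering number is involved. The structural assumption is (6), which says that linear projection does not destroy Lipschitz continuity. Every jointly Gaussian $(X,T)$ satisfies (5)–(7), with $\kappa=1$ and $\lambda Q(\lambda)\to0$ (Lemma 2). Non-Gaussian examples are given in Sect. 5.2. For one point value, (8) corresponds to the condition found by Kneip et al. (2026) for linear $m$.

### 4.2 Asymptotic optimality

We call $\beta$ identifiable if two pairs $(\beta,m)$ with Lipschitz $m$ and the same regression function must have the same $\beta$.

**Theorem 1** *Assume* (4)–(7).

(a) *The parameter $\beta$ is identifiable if and only if* (8) *holds. This is also equivalent to $\lambda_{\min}\{J(\lambda)\}/\lambda\to\infty$ as $\lambda\to0$.*

(b) *Under* (8), *we have $v_n\to0$ and*
$$\sup_\Theta E\{c^\top(\hat\beta-\beta)\}^2=O(v_n),\qquad \mathcal R_n\asymp\mathcal R_n^{\rm lin}\asymp v_n.$$

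For Gaussian laws the two minimax risks agree to first order.

**Theorem 2** *Let $(X,T)$ be jointly Gaussian and satisfy* (8). *Then*
$$\mathcal R_n/\mathcal R_n^{\rm lin}\to1.$$
*Moreover, with $v_n^*=\sigma^2n^{-1}c^\top J\{\sigma^2/(nL^2)\}^{-1}c$,*
$$0.8\le\liminf\mathcal R_n/v_n^*\le\limsup\mathcal R_n/v_n^*\le1.$$

The estimator (2) also gives confidence intervals of length $O_P(\sqrt{v_n})$. The allowance for bias in part (a) below follows Donoho (1994) and Armstrong et al. (2020).

**Theorem 3** *Assume* (4)–(6), (8) *and $\lambda Q(\lambda)\to0$.*

(a) *For $z>0$ and $L'>\kappa L$, the interval $c^\top\hat\beta\pm(z\hat s+L'|\hat w|/n)$ has length $O_P(\sqrt{v_n})$ and coverage at least $P(|N(0,1)|\le z)-o(1)$, uniformly over $\Theta$.*

(b) *If $c^\top J(\lambda)^{-1}c\asymp\lambda^{-\alpha_0}$ with $0\le\alpha_0<1$, then $c^\top(\hat\beta-\beta)/\hat s\to N(0,1)$ in law for each fixed $(\beta,m)\in\Theta$.*

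Some smoothness of $m$ is indispensable. Let $\mathcal R_n^{(\alpha)}$ be the minimax risk when the Lipschitz condition is replaced by $|m(t)-m(t')|\le L|t-t'|^\alpha$, $0<\alpha\le1$.

**Theorem 4** *Let $p=1$, let $(X,T)$ be jointly Gaussian, and let $J(\lambda)\asymp\lambda^{\alpha_0}$ with $0<\alpha_0<1$. Then*
$$\mathcal R_n^{(\alpha)}\asymp n^{-(1-\alpha_0/\alpha)}\ \text{ if }\alpha>\alpha_0,\qquad \mathcal R_n^{(\alpha)}\gtrsim(\log n)^{-3}\ \text{ if }\alpha\le\alpha_0.$$

## 5 Point values of the curve

In this section $X_j=T(\tau_j)$ for distinct $\tau_j\in(0,1)$, so that $\mathbf B=0$.

### 5.1 Smooth and rough Gaussian curves

**Proposition 1** *Let $\mathcal H=L^2[0,1]$. Suppose that $T$ is a fractional Brownian motion of index $\nu\in(0,1)$, or a stationary Gaussian process with spectral density $\asymp(1+|x|)^{-2\nu-1}$, $\nu>0$. Then all eigenvalues of $J(\lambda)$ have order $\lambda^{2\nu/(2\nu+1)}$. For Brownian motion and $p=1$, $J(\lambda)\sim\sqrt\lambda/2$.*

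The minimax mean squared error therefore has order $n^{-1/(2\nu+1)}$. For Brownian motion with $p=c=1$, it lies asymptotically between $1.6\,\sigma L/\sqrt n$ and $2\sigma L/\sqrt n$. In that case a polynomial rate over the $\alpha$-Hölder class is possible exactly when $\alpha>1/2$.

**Remark 2** These rates cannot be obtained by bounding the bias conditionally on the curves. With probability tending to one, $n$ Brownian paths are at mutual $L^2$ distances at least $C^{-1}(\log n)^{-1/2}$, while $\max_i|X_i|\le C(\log n)^{1/2}$. For $\beta$ a small multiple of $1/\log n$, the map $T_i\mapsto-\beta X_i$ then extends to an $L$-Lipschitz operator $m$. Given the curves, $(\beta,m)$ cannot be distinguished from $(0,0)$. Averaging over the design is thus essential, as in the examples of Robins and Ritov (1997).

### 5.2 Diffusion curves

Let
$$dT(t)=\mu\{T(t)\}\,dt+\varsigma\{T(t)\}\,dW(t),\qquad T(0)=x_0, \tag{9}$$
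where $\mu,\varsigma\in C^2$ have bounded first and second derivatives, and $\varsigma$ is bounded above and bounded away from zero. Take $\mathcal H=L^2(\rho)$, where $\rho$ is Lebesgue measure on $[0,1]$ plus a unit mass at $1$. Every operator that is Lipschitz for the usual $L^2$ norm is Lipschitz on $\mathcal H$.

**Proposition 2** *Under* (9), *Assumptions* (5)–(8) *hold and all eigenvalues of $J(\lambda)$ have order $\sqrt\lambda$.*

Hence (2) converges at the optimal rate $n^{-1/4}$, with $\mu$, $\varsigma$ and $m$ all unknown.

### 5.3 Unknown points

**Theorem 5** *Let $T$ be a fractional Brownian motion of unknown index $\nu$, or a diffusion* (9), *in which case $\nu=1/2$. Assume* (4). *Fix a Lipschitz $m$, coefficients $\beta_j\ne0$ and distinct points $\tau_j$ in the interior of $I$. The procedure of Sect. 3 satisfies $P(\hat p=p)\to1$ and, after ordering the points,*
$$\max_j|\hat\tau_j-\tau_j|=O_P(n^{-1/(2\nu)}),\qquad|\hat\beta-\beta|=O_P(n^{-1/(4\nu+2)}).$$

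The second rate is the minimax rate for known points. The first is the rate of McKeague and Sen (2010) for $m=0$. It cannot be improved uniformly, since under Gaussian errors a shift of $\tau_j$ by $u$ has Kullback–Leibler divergence $O(n|u|^{2\nu})$.

## 6 Concluding remarks

For the laws considered here, the effect of a feature of a curve can be adjusted for an arbitrary Lipschitz effect of the whole curve at the same rate as for a linear one. In the Gaussian case the minimax constant is also the same.

The estimator that attains the exact constant in Theorem 2 uses $P,\sigma,L,M$. For the automatic estimator (2) we claim only the rate. Assumption (6) should not be expected for nonlinear summaries such as $X=\max_tT(t)$, and we have taken the curves to be fully observed.

## Appendix

### Notation

Constants $C$ do not depend on $n$ or on $(\beta,m)\in\Theta$. We write KL for Kullback–Leibler divergence. When $J(\lambda)$ is invertible, put $\gamma=J(\lambda)^{-1}c$ and $j=c^\top\gamma$. Let $b_\gamma$ be the minimizer in (3), and set
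$$\eta=\gamma^\top(X-EX)+\langle b_\gamma,T-ET\rangle.$$
The normal equations give
$$E(\eta X)=c,\qquad E(\eta T)=-\lambda b_\gamma,\qquad E\eta^2+\lambda|b_\gamma|^2=j. \tag{10}$$
Since $J(\lambda)\le J(a\lambda)\le aJ(\lambda)$ for $a\ge1$, we have $v_n^*\asymp v_n$.

The operator $\Sigma$ has finite trace and $D(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Dominated convergence, and Minkowski's inequality with (5), give
$$\lambda D(\lambda)\to0,\qquad\big\||\xi_\lambda|\big\|_8\le K\sqrt{D(\lambda)},\qquad E|V|^8<\infty. \tag{11}$$

### Auxiliary results

We use the Efron–Stein, symmetrization, contraction and bounded differences inequalities (Boucheron et al. 2013), together with three published facts.

**(F1)** If $U_i$ are independent centred vectors in $\mathbb R^d$ and $\sum a_i^2=1$, then
$$\mathrm{KL}\Big(\sum a_iU_i\,\Big\|\,N(0,I)\Big)\le\sum a_i^2\,\mathrm{KL}(U_i\,\|\,N(0,I)).$$
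This is a form of the entropy power inequality (Dembo et al. 1991). We combine it with the identity
$$\mathrm{KL}(U\|N(x,I))=\mathrm{KL}(U-EU\|N(0,I))+|EU-x|^2/2.$$
Both extend to infinite sequences, because KL is the increasing limit of its values on finite-dimensional marginals.

**(F2)** The minimax mean squared error for $t\in[-a,a]$, from one $N(t,s^2)$ observation, is at least $0.8/(s^{-2}+a^{-2})$ (Donoho et al. 1990).

**(F3)** For $n$ i.i.d. centred Gaussian vectors with covariance $S$, the empirical second moment operator satisfies $E\|\hat S-S\|\le C\{(\|S\|\operatorname{tr}S/n)^{1/2}+\operatorname{tr}S/n\}$ (Koltchinskii and Lounici 2017).

The proof of the first lemma uses a lower tail argument in the manner of Koltchinskii and Mendelson (2015), and leave-one-out expansions as in El Karoui et al. (2013).

**Lemma 1** *Let $Y=\langle\theta,V\rangle+e$ with $E(eV)=0$, where the law of $(Y,V)$ may depend on $n$. Suppose that $|\theta|$, $\|e\|_8$, $E|V|^2$ and the constant in* (5) *are bounded, and that $D(1/n)=o(n)$. Put $\lambda=1/n$, $w=(\Sigma+\lambda)^{-1}\bar c$ and $\tilde v=\langle\bar c,w\rangle/n$. Then*
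$$\langle\bar c,\hat\theta-\theta\rangle=\frac1n\sum_i\langle w,V_i\rangle e_i-\lambda\langle w,\theta\rangle+\Psi,\qquad E\Psi^2\le\{o(1)+C\lambda Q(\lambda)\}\tilde v. \tag{12}$$
*If $\lambda Q(\lambda)=O(1)$, the left side has mean square $O(\tilde v)$. Also, with $s_n^2=E(\langle w,V\rangle^2e^2)/n$,*
$$\hat s=s_n+o_P(\sqrt{\tilde v}),\qquad\lambda|\hat w-w|=o_P(\sqrt{\tilde v}),\qquad\langle\bar c,\hat w\rangle=O_P(n\tilde v). \tag{13}$$

*Proof of Lemma 1* Put $A=\Sigma+\lambda$, $\xi_i=A^{-1/2}V_i$ and $g=A^{-1/2}\bar c$. By homogeneity we may take $|g|=1$, so that $\tilde v=1/n$. Define
$$G=\frac1n\sum_i\xi_i\otimes\xi_i+\lambda A^{-1},\quad R=G^{-1},\quad s=\frac1n\sum_i\xi_ie_i,\quad r=\lambda A^{-1/2}\theta.$$
Then $EG=I$, $|r|\le C/\sqrt n$, and $\Delta:=A^{1/2}(\hat\theta-\theta)=R(s-r)$. A subscript $i$ on $G,R,s,\Delta$ means that observation $i$ is deleted.

*Step 1: the inverse.* Let $\chi(y)=\min(y^2,K^4)$, so that $y^2-\chi(y)\le y^4/(4K^4)$. For every unit vector $x$, (5) gives
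$$\langle x,G_1x\rangle=1+\frac1n\sum_{i\ge2}\langle x,\xi_i\rangle^2-E\langle x,\xi\rangle^2\ge\frac34-Z,$$
where
$$Z=\sup_{|x|\le1}\Big\{E\chi(\langle x,\xi\rangle)-\frac1n\sum_{i\ge2}\chi(\langle x,\xi_i\rangle)\Big\}.$$
Symmetrization and contraction give $EZ\le n^{-1}+4K^2\sqrt{D/n}\to0$. By bounded differences, $P(\|R_1\|>2)\le e^{-n/C}$ for large $n$. Since always $\|R\|\le\|R_1\|\le Cn$, all moments of $\|R_1\|$ are bounded.

By (5) and (11), both $E|(G_1-I)g|^2$ and $E|s_1|^2$ are $O\{(D+1)/n\}$, and $E|s_1|^4\le CD^2$. We have $R_1g-g=-R_1(G_1-I)g$. Splitting according to whether $\|R_1\|\le2$, and arguing likewise for $R$, we obtain
$$E|R_1g-g|^2+E|Rg-g|^2+E(\|R_1\|^2|\Delta_1|^2)\to0. \tag{14}$$

*Step 2: the variance of $\Psi$.* Let $q_i=\langle\xi_i,R_i\xi_i\rangle/n\ge0$. The rank-one update formula gives
$$R\xi_i=\frac{R_i\xi_i}{1+q_i},\qquad\Delta-\Delta_i=\frac1nR\xi_i(e_i-\langle\xi_i,\Delta_i\rangle).$$
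Hence $U_i:=n\langle g,\Delta-\Delta_i\rangle-\langle g,\xi_i\rangle e_i$ equals
$$\frac{\langle R_ig-g,\xi_i\rangle e_i-\langle R_ig,\xi_i\rangle\langle\Delta_i,\xi_i\rangle}{1+q_i}-\frac{q_i}{1+q_i}\langle g,\xi_i\rangle e_i.$$
Conditioning on the other observations and using (5) and (14), the first term tends to zero in $L^2$. So does the second, because $Eq_i\le CD/n\to0$ and $\|\langle g,\xi\rangle e\|_4\le C$. Thus $EU_1^2\to0$.

Now $\Psi=\langle g,\Delta-s+r\rangle$, and $\Psi-U_i/n$ does not depend on observation $i$. The Efron–Stein inequality yields $\operatorname{Var}\Psi\le EU_1^2/n=o(1/n)$.

*Step 3: the mean of $\Psi$.* We have $E\Psi=E\langle g,Rs\rangle-E\langle Rg-g,r\rangle$, and the last term is $o(n^{-1/2})$ by (14). Let $\bar q$ be the mean of $q_1$ given observations $2,\dots,n$. Since $E(\xi e)=0$,
$$E\langle g,Rs\rangle=E\Big[\langle R_1g,\xi_1\rangle e_1\Big(\frac1{1+q_1}-\frac1{1+\bar q}\Big)\Big].$$
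The last factor is at most $|q_1-\bar q|$ in absolute value, and the conditional variance of $q_1$ is at most $\|R_1\|^2Q/n^2$. Hölder's inequality bounds the expectation by $C\sqrt Q/n$. This proves (12).

The mean square bound follows from (5) and the identity
$$\tilde v=\langle w,\Sigma w\rangle/n+\lambda^2|w|^2. \tag{15}$$
Finally, $\hat s^2=n^{-2}\sum_i(\langle g,\xi_i\rangle e_i+U_i)^2$, so the triangle and Chebyshev inequalities give the first claim of (13). The other two follow from $\lambda|\hat w-w|\le\sqrt\lambda|Rg-g|$ and $\langle\bar c,\hat w\rangle=\langle g,Rg\rangle$. ∎

**Lemma 2** *Let $(X,T)$ be jointly Gaussian, and let $\mathcal L$ be the closed span in $L^2(P)$ of its centred linear functionals. If $\zeta\in\mathcal L$ and $m$ is $\alpha$-Hölder with constant $L$, then*
$$|E\zeta m(T)|\le L\|\zeta\|_2^{1-\alpha}|E(\zeta T)|^\alpha. \tag{16}$$
*Assumptions* (5)–(7) *hold, with $\kappa=1$ and $\lambda Q(\lambda)\to0$.*

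*Proof of Lemma 2* Take $\|\zeta\|_2=1$ and $h=E(\zeta T)$. Then $T-\zeta h$ is independent of $\zeta$, so
$$|E\zeta m(T)|=|E\zeta\{m(T)-m(T-\zeta h)\}|\le L|h|^\alpha E|\zeta|^{1+\alpha}\le L|h|^\alpha.$$
For $\alpha=1$, this shows that the linear map $E(\zeta T)\mapsto E\zeta m(T)$ is well defined and has norm at most $L$. Its Riesz representer is the $b$ required in (6). Condition (5) is the equivalence of Gaussian moments. Since $E(\xi_\lambda\otimes\xi_\lambda)\le I$, the variance formula for Gaussian quadratic forms gives $Q\le2D+4$, and (11) applies. ∎

**Lemma 3** *Consider two experiments with target $\psi$. Suppose that the first can be transformed, by a randomization free of the parameter, into data within total variation distance $\delta$ of a law of the second having the same $\psi$. Suppose also that the first admits an estimator with $E(\tilde\psi-\psi)^4\le Cv^2$. Then its minimax mean squared error exceeds that of the second by at most $C\sqrt\delta\,v$.*

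*Proof of Lemma 3* Apply an estimator $\hat\psi$ of the second experiment to the transformed data, and project the result onto $[\tilde\psi-a\sqrt v,\tilde\psi+a\sqrt v]$. The loss is at most
$$\min\{(\hat\psi-\psi)^2,4a^2v\}+4(\tilde\psi-\psi)^2\,1\{|\tilde\psi-\psi|>a\sqrt v\}.$$
Its mean exceeds the risk of $\hat\psi$ in the second experiment by at most $4a^2v\delta+Cv/a^2$. Take $a^2=\delta^{-1/2}$. Averaging out the randomization does not increase the risk. ∎

### Proof of Theorem 1

(a) Suppose that (8) fails for some $(\gamma,a,b)$. Then $(\gamma,-a-\langle b,\cdot\rangle)$ and $(0,0)$ have the same regression function, and $\gamma^\top J(\lambda)\gamma\le\lambda|b|^2$.

Now let (8) hold. If $\gamma^\top X=m(T)$ a.s. with $m$ Lipschitz, the residual in (6) is linear in $V$ and hence orthogonal to itself. It vanishes, so $\gamma=0$ and $\beta$ is identifiable.

If $\lambda_{\min}\{J(\lambda)\}/\lambda$ did not tend to infinity, there would be unit vectors $\gamma_k$ and bounded $b_k$ with $\operatorname{Var}(\gamma_k^\top X+\langle b_k,T\rangle)\to0$. The variance is weakly lower semicontinuous, so a weak limit point would contradict (8).

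(b) Part (a) gives $v_n\to0$, and $J(\lambda)\ge\lambda I$ for small $\lambda$. By block inversion, $\langle\bar c,(\Sigma+\lambda)^{-1}\bar c\rangle=c^\top\tilde J^{-1}c$, where
$$\gamma^\top\tilde J\gamma=\min_{a,b}\big\{E(a+\gamma^\top X+\langle b,T\rangle)^2+\lambda(a^2+|\gamma|^2+|b|^2)\big\}.$$
Clearly $\tilde J\ge J$. Taking the minimizer in (3), with the $a$ that centres the expression, gives $\tilde J\le CJ$. Thus $\tilde v\asymp v_n$.

With $a,b$ from (6), put $\theta=(a,\beta,b)$, $u=m(T)-a-\langle b,T\rangle$ and $e=\varepsilon+u$. Then $|\theta|\le C$ and $E(eV)=0$. Since $u$ is a centred Lipschitz function of $T$, (11) gives $\|e\|_8\le C$. Lemma 1, applied along any sequence in $\Theta$, proves the upper bound.

For the lower bound, compare the linear models $\theta=0$ and $\theta=tw/(n\sqrt{\tilde v})$. By (15), $|\theta|\le t$, so both are admissible for a small fixed $t>0$. Their targets differ by $t\sqrt{\tilde v}$, and their divergence is $n\langle\theta,\Sigma\theta\rangle/(2\sigma^2)\le t^2/(2\sigma^2)$. Le Cam's two-point inequality gives $\mathcal R_n\ge\mathcal R_n^{\rm lin}\ge\tilde v/C$. ∎

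### Proof of Theorem 2

Let $\zeta=(\zeta_k)$ be an orthonormal basis of $\mathcal L$. Its elements are independent standard normal variables. For $\theta=(\beta,b)$, let $\vartheta(\theta)\in\ell^2$ be the coordinate sequence of $\beta^\top(X-EX)+\langle b,T-ET\rangle$. Let $\mathcal W(s)$ be the minimax risk for $c^\top\beta$ in the sequence model
$$Z\sim N(\vartheta(\theta),s^2I),\qquad|\beta|\le M,\quad|b|\le L.$$
Rescaling the data shows that $\mathcal W(as)\le a^2\mathcal W(s)$ for $a\ge1$. Write $\mathcal W_n=\mathcal W(\sigma/\sqrt n)$, and fix $\delta\in(0,1)$. Below, $C$ does not depend on $\delta$.

*Step 1: the size of $\mathcal W_n$.* Take $s^2=\sigma^2/n$ and $\lambda=s^2/L^2$ in (10). The estimator $\sum_kE(\eta\zeta_k)Z_k$ has bias $-\lambda\langle b_\gamma,b\rangle$ and variance $s^2E\eta^2$. Its risk is therefore at most $s^2j=v_n^*$.

Apply (F2) to the family $\theta=t(\gamma,b_\gamma)$, $|t|\le\min(L/|b_\gamma|,M/|\gamma|)$, whose target is $tj$. This gives
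$$\mathcal W_n\ge\frac{0.8\,j^2}{E\eta^2/s^2+|b_\gamma|^2/L^2+|\gamma|^2/M^2}=\frac{0.8\,j^2}{j/s^2+|\gamma|^2/M^2}.$$
By Theorem 1(a), $|\gamma|^2\le\|J(\lambda)^{-1}\|j=o(nj)$. Hence
$$\{0.8-o(1)\}v_n^*\le\mathcal W_n\le v_n^*. \tag{17}$$
The estimator above has fourth error moment $O(v_n^2)$ at any noise level of order $n^{-1/2}$. So does $n^{-1}\sum_i\eta_iY_i$ in model (1), by (10) and (16). These are the preliminary estimators needed in Lemma 3.

*Step 2: from the nonlinear model to the sequence model.* The regression functions $r(x,t)=x^\top\beta+m(t)$ of $\Theta$ are uniformly Lipschitz and bounded in $L^8(P)$. By tightness and the Arzelà–Ascoli theorem, they form a totally bounded subset of $L^2(P)$. Take a finite $\delta$-net of them, and select $\hat r$ from it by least squares on the first $\lfloor\sqrt n\rfloor$ observations. By Chebyshev's inequality, $f=r-\hat r$ satisfies $\|f\|_2\le2\delta$ with probability tending to one, uniformly over $\Theta$. Condition on such an $\hat r$.

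For the remaining $n'$ observations put $Y_i^\circ=Y_i-\hat r(X_i,T_i)=f(X_i,T_i)+\varepsilon_i$. Let $\zeta^{(i)}$ be the value of $\zeta$ at observation $i$, and define
$$N^2=\sum_iY_i^{\circ2},\qquad S=N^{-1}\sum_iY_i^\circ\zeta^{(i)}.$$
We show that $S$ is nearly Gaussian, by conditioning on the responses.

Let $k(y)$ be the divergence from $P$ of the law of $(X,T)$ given $Y^\circ=y$. With $\varphi_\sigma$ the error density,
$$k(y)=E\{\log\varphi_\sigma(y-f)\mid Y^\circ=y\}-\log E\varphi_\sigma(y-f).$$
Jensen's inequality gives $2\sigma^2k(y)\le Ef^2-2yEf+2yE(f\mid Y^\circ=y)$. Since $\|Y^\circ\|_6\le C$, it follows that
$$E\{Y^{\circ2}k(Y^\circ)\}\le C\delta. \tag{18}$$

Put $h(y)=E(\zeta\mid Y^\circ=y)$. The identity in (F1) gives $|h(y)|^2\le2k(y)$, and $E\{Y^\circ h(Y^\circ)\}=E(f\zeta)$. Given all the $Y_i^\circ$, the $\zeta^{(i)}$ are independent. By (F1) with $a_i=Y_i^\circ/N$, the divergence of the conditional law of $S$ from the Gaussian law with mean $n'E(f\zeta)/N$ and covariance $I$ is at most
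$$N^{-2}\Big[\sum_iY_i^{\circ2}k(Y_i^\circ)+\frac12\Big|\sum_i\{Y_i^\circ h(Y_i^\circ)-E(f\zeta)\}\Big|^2\Big].$$
By (18), the bracket has expectation at most $Cn\delta$.

Now let $s^2=(\sigma^2+5\delta^2)/n$. With probability tending to one uniformly, $\sigma^2n/2\le N^2\le n'^2s^2$. On this event define
$$Z=E(\hat r\zeta)+\frac N{n'}S+\Big(s^2-\frac{N^2}{n'^2}\Big)^{1/2}\zeta',$$
where $\zeta'$ is an independent standard normal sequence. Off the event, put $Z=0$. By Pinsker's inequality, the law of $Z$ is within total variation $C\sqrt\delta+o(1)$ of $N(E(r\zeta),s^2I)$. By Lemma 2, $E(r\zeta)=\vartheta(\beta,b)$ for some $|b|\le L$. Lemma 3 now gives, for large $n$,
$$\mathcal R_n\le(1+5\delta^2/\sigma^2)\mathcal W_n+C\delta^{1/4}v_n. \tag{19}$$

*Step 3: from the sequence model to the linear model.* Observe $Z$ at noise level $s=\sigma/\sqrt{(1+\delta)n}$. Draw $n$ artificial covariates from $P$, and put $V_i^\circ=(X_i-EX,T_i-ET)$, with covariance $\Sigma^\circ$. Apply (F3) to $(\Sigma^\circ+1/n)^{-1/2}V_i^\circ$, whose covariance has norm at most one and trace $o(n)$. With probability tending to one,
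$$\sum_i\langle\theta,V_i^\circ\rangle^2\le(1+\delta)n|\vartheta(\theta)|^2+\delta|\theta|^2=|U\theta|^2\quad\text{for all }\theta,$$
where $U\theta=(\sqrt{(1+\delta)n}\,\vartheta(\theta),\sqrt\delta\,\theta)$. On this event $(\langle\theta,V_i^\circ\rangle)_{i\le n}=FU\theta$ for a linear contraction $F$ into $\mathbb R^n$.

Suppose we had an observation with law $N(U\theta,\sigma^2I)$. Applying $F$, and adding independent Gaussian noise of covariance $\sigma^2(I-FF^*)$, would give responses from the linear model with $EY=0$. The first block of the required observation is a multiple of $Z$. Replacing the second block by pure noise costs at most $C\sqrt\delta$ in total variation, because $\theta$ is bounded. Lemma 3 gives, for large $n$,
$$\mathcal W_n\le(1+\delta)\mathcal W(s)\le(1+\delta)(\mathcal R_n^{\rm lin}+C\delta^{1/4}v_n). \tag{20}$$

Since $\mathcal R_n^{\rm lin}\le\mathcal R_n$ and $\delta$ is arbitrary, (17), (19) and (20) prove the theorem. ∎

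### Proof of Theorem 3

In (12) we now have $\Psi=o_P(\sqrt{\tilde v})$. Since $E(e^2\mid X,T)\ge\sigma_0^2$, we have $s_n^2\asymp\langle w,\Sigma w\rangle/n$. By (5) and the Berry–Esseen theorem, the average in (12), divided by $s_n$, is asymptotically standard normal, uniformly over $\Theta$.

Condition (8) implies $\bar c\perp\ker\Sigma$. For a fixed $x$, with projection $x'$ onto $(\ker\Sigma)^\perp$, we obtain
$$|\lambda\langle w,x\rangle|\le\sqrt{\tilde v}\,\{\lambda\langle x',(\Sigma+\lambda)^{-1}x'\rangle\}^{1/2}=o(\sqrt{\tilde v}). \tag{21}$$

(a) Apply (21) to the $p+1$ coordinates $(a,\beta)$ of $\theta$. This gives $|\lambda\langle w,\theta\rangle|\le\kappa L\lambda|w|+o(\sqrt{\tilde v})$ uniformly. By (15), $\sqrt{\tilde v}\asymp s_n+\lambda|w|$. Thus, with probability tending to one, all the remainders here and in (12)–(13) sum to at most $o(1)s_n+(L'-\kappa L)\lambda|w|$. The claims on coverage and length follow.

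(b) By (21) with $x=\theta$, it suffices to show that $s_n^2\gtrsim\tilde v$. The function $F(\lambda)=\lambda\langle\bar c,(\Sigma+\lambda)^{-1}\bar c\rangle$ is concave, has derivative $\langle w,\Sigma w\rangle$, and has order $\lambda^{1-\alpha_0}$. Choose $a>1$ such that $F(a\lambda)\ge2F(\lambda)$ for small $\lambda$. Concavity gives $F'(\lambda)\ge F(\lambda)/\{(a-1)\lambda\}$, as required. ∎

### Proof of Theorem 4

Take $c=1$. By (10) and (16), the estimator $n^{-1}\sum_i\eta_iY_i$ has squared bias at most $L^2j\lambda^\alpha$ and variance at most $Cj/n$. Since $j\asymp\lambda^{-\alpha_0}$, the choice $\lambda=n^{-1/\alpha}$ gives the upper bound.

For the lower bounds, (3) with $\lambda=4^{-k}$ provides centred affine functions $\ell_k$, $k\ge0$, such that
$$\|X-EX-\ell_k(T)\|_2\le C2^{-k\alpha_0},\qquad\operatorname{Lip}(\ell_k)\le C2^{k(1-\alpha_0)}.$$
Put $\ell_{-1}=0$. The Gaussian variable $(\ell_k-\ell_{k-1})(T)$ has standard deviation at most $d_k=C2^{-k\alpha_0}$. For $k\le N$, truncate $\ell_k-\ell_{k-1}$ at $\pm2d_k\sqrt{N-k+1}$, and let $f_N$ be the sum of the truncated functions. The $k$th truncation costs at most $Cd_ke^{-(N-k)}$ in $L^2$. Hence $Ef_N(T)=0$ and
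$$\|X-EX-f_N(T)\|_2\le C2^{-N\alpha_0}.$$

A function with Lipschitz constant $l$ and bound $a$ has $\alpha$-Hölder constant at most $l^\alpha(2a)^{1-\alpha}$. So the Hölder constant of $f_N$ is at most
$$C\sum_{k\le N}2^{k(\alpha-\alpha_0)}\sqrt{N-k+1}\le CH_N,$$
where $H_N=2^{N(\alpha-\alpha_0)}$ if $\alpha>\alpha_0$, and $H_N=N^{3/2}$ otherwise.

Compare $(0,0)$ with $(\beta,-\beta(f_N+EX))$, where $\beta$ is a small constant times $1/H_N$. Both pairs are admissible, and their divergence is at most $Cn\beta^24^{-N\alpha_0}$. This is bounded if $4^{N\alpha}\asymp n$ in the first case, and if $4^{N\alpha_0}\asymp n$ in the second. Le Cam's inequality gives $\mathcal R_n^{(\alpha)}\gtrsim H_N^{-2}$, which is the stated bound in each case. ∎

### Proof of Proposition 1

Let $f$ be the spectral density, which is a constant times $|x|^{-2\nu-1}$ for fractional Brownian motion. For a finite signed measure $\pi$ on $[0,1]$, we have $\operatorname{Var}\int T\,d\pi=\int|\hat\pi|^2f$. In the fractional case we first give $\pi$ total mass zero by adding an atom at $0$. Put $\delta=\lambda^{1/(2\nu+1)}$.

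Take a bounded, compactly supported kernel $k$ of integral one whose moments of orders $1,\dots,\lfloor\nu\rfloor$ vanish. Then
$$\int|1-\hat k(\delta x)|^2f(x)\,dx\le C\delta^{2\nu}.$$
The choice $b=-\sum_l\gamma_l\delta^{-1}k\{(\cdot-\tau_l)/\delta\}$ in (3) gives
$$\gamma^\top J(\lambda)\gamma\le C|\gamma|^2(\delta^{2\nu}+\lambda/\delta)\le C|\gamma|^2\delta^{2\nu}.$$

Conversely, let $h$ be smooth and compactly supported with $h(0)=1$, and put $h_l=h\{(\cdot-\tau_l)/\delta\}$. Then $|h_l|^2\le C\delta$ and $\int|\hat h_l|^2/f\le C\delta^{-2\nu}$. Let $\pi$ represent $\gamma^\top X+\langle b,T\rangle$. For small $\delta$ we have $\int h_l\,d\pi=\gamma_l+\langle b,h_l\rangle$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\gamma_l^2\le C\delta^{-2\nu}\{\operatorname{Var}(\gamma^\top X+\langle b,T\rangle)+\lambda|b|^2\}.$$
Both bounds are locally uniform in the $\tau_l$. Both also hold in $L^2(\rho)$, since the test functions vanish at $1$.

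For Brownian motion and $p=1$, write $T(\tau)+\langle b,T\rangle=\int g\,dW$. The function $g$ has a unit downward jump at $\tau$, vanishes at $1$, and has derivative $-b$ elsewhere. Minimizing $\int(g^2+\lambda g'^2)$ on each side of $\tau$ gives
$$J(\lambda)=\sqrt\lambda\,\min_x\Big\{x^2\tanh\frac\tau{\sqrt\lambda}+(1-x)^2\coth\frac{1-\tau}{\sqrt\lambda}\Big\}\sim\frac{\sqrt\lambda}2.\qquad∎$$

### Proof of Proposition 2

Write $T_t=T(t)$, $\mu_t=\mu(T_t)$ and $\varsigma_t=\varsigma(T_t)$. Let $\Lambda$ solve $d\Lambda=\Lambda\{\mu'(T)\,dt+\varsigma'(T)\,dW\}$ with $\Lambda_0=1$. The suprema of $\Lambda$ and $1/\Lambda$ have all moments, and $E(\Lambda_r/\Lambda_t\mid\mathcal F_t)\le C$ for $r\ge t$.

For square integrable $F$, write $F=EF+\int\phi_t^F\,dW_t$. If $F$ is Malliavin differentiable, the Clark–Ocone formula gives $\phi^F_t=E(\mathsf D_tF\mid\mathcal F_t)$. Also $\mathsf D_tT_r=\varsigma_t\Lambda_r/\Lambda_t$ for $t\le r$ (Nualart 2006, Chaps. 1–2).

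Let $dA=a_t\,dt+a_t'\,dW$, with $A_0$ constant and coefficients bounded in $L^2$. Then $t\mapsto E(FA_t)$ has derivative $E(Fa_t+\phi_t^Fa_t')$. In the Sobolev space $H^1[0,1]$ we therefore have
$$\|t\mapsto E(FA_t)\|_{H^1}\le C\|F\|_2. \tag{22}$$
By Itô's formula this applies to $A_t=\mu_t$, to $\varsigma_t^2$ and to $\varsigma_t^2/\Lambda_t$.

*Step 1: linear functionals.* For $B\in L^2[0,1]$ and $F=\int B\,dT$, the formulas above give
$$|\phi_t^F/\varsigma_t-B(t)|\le C\int_t^1|B|.$$
With the backward Gronwall inequality, this shows that $\int(\phi^F)^2\asymp\int B^2$ almost surely, with deterministic constants. Thus $\operatorname{Var}F\asymp\int B^2$, and $\|F-EF\|_8\le C\|F-EF\|_2$ by the Burkholder–Davis–Gundy inequality. Each $\langle x,V\rangle$ is a constant plus such an $F$, so (5) holds.

Variances of linear functionals are thus comparable with those under Brownian motion. Proposition 1 then gives the order of $J(\lambda)$, which implies (8). The min–max principle shows that the $k$th eigenvalue of $\Sigma$ is $O(k^{-2})$. Hence $D(\lambda)=O(\lambda^{-1/2})$, and (7) follows from $Q\le K^4D^2$.

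*Step 2: Lipschitz functionals.* Let $G=\Phi(T)$ with $\Phi$ Lipschitz on $\mathcal H$. We claim that
$$\|t\mapsto E(\phi_t^G\varsigma_t)\|_{H^1}\le C\operatorname{Lip}(\Phi). \tag{23}$$
First let $\Phi$ be smooth and cylindrical. Put $F_r=\nabla\Phi(T)(r)\Lambda_r$ and $g_r(t)=E(F_r\varsigma_t^2/\Lambda_t)$. The chain rule gives
$$E(\phi_t^G\varsigma_t)=\int_{[t,1]}g_r(t)\,\rho(dr).$$
The weak derivative of this function is $-g_t(t)+\int_{[t,1]}g_r'(t)\rho(dr)$. By (22), both the $H^1$ norm and the supremum of $g_r$ are at most $C\|F_r\|_2$. Since $\int\|F_r\|_2^2\,\rho(dr)\le C\operatorname{Lip}(\Phi)^2$, we obtain (23).

A general $\Phi$ is the $L^2(P)$ limit of smooth cylindrical functions with no larger Lipschitz constant. The integrands $\phi^G$ then converge in $L^2$, and (23) follows by weak compactness in $H^1$.

*Step 3: Assumption* (6). Let $\operatorname{Lip}(m)\le1$. By Step 1, the variables $a+\int B\,dT$ form a closed subspace of $L^2(P)$. Let $u=m(T)-a-\int B\,dT$ be the residual of the projection onto it. Then $\int B^2\le C$ and $\|u\|_2\le C$.

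The functional $G=m(T)-\int B(t)\mu_t\,dt$ is $C$-Lipschitz in $T$, and $\phi^u=\phi^G-B\varsigma$. Differentiating the identity $E(uT_t)=0$ gives
$$B(t)\,E\varsigma_t^2=E(u\mu_t)+E(\phi_t^G\varsigma_t)\quad\text{for a.e. }t.$$
The function $E\varsigma_t^2$ is bounded below. By (22) and (23), $\|B\|_{H^1}\le C$. Finally,
$$\int B\,dT=B(1)T_1-B(0)x_0-\int B'(t)T_t\,dt,$$
which is an affine function on $\mathcal H$ with slope of norm at most $C$. ∎

### Proof of Theorem 5

Put $\psi(x)=(|x+1|^{2\nu}+|x-1|^{2\nu})/2-|x|^{2\nu}$. This is the correlation at lag $x$ of unit increments of fractional Brownian motion. It is even and continuous, with $\psi(0)=1$, $|\psi|<1$ elsewhere, and $\psi(x)=O(|x|^{2\nu-2})$ at infinity. Differentiation shows that it is strictly decreasing on $[0,1]$.

*Step 1: the slopes.* For some $a>0$ and some continuous $\omega>0$, uniformly in $s\in I$ and $t\in[0,1]$,
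$$\operatorname{Cov}\{Z_\delta(s),T(t)\}=\delta^{2\nu}\big[\omega(t)\psi\{(t-s)/\delta\}+O(\delta^a)\big]. \tag{24}$$
For fractional Brownian motion this follows from the covariance formula, with $\omega=1$. For a diffusion,
$$\partial_s\operatorname{Cov}(T_s,T_t)=\operatorname{Cov}(\mu_s,T_t)+1\{s<t\}E(\Lambda_t\varsigma_s^2/\Lambda_s).$$
By (22), the right side is $1\{s<t\}E\varsigma_t^2$ plus a function of $s$ that is $1/2$-Hölder, uniformly in $t$. Integration gives (24) with $\omega(t)=E\varsigma_t^2$.

The residual in (6) is orthogonal to every $T(t)$, by mean square continuity. Also, the norm in $\mathcal H$ of $\psi\{(\cdot-s)/\delta\}$ is $O(\delta^a)$, after decreasing $a$ if necessary. By (24), the population slope of $Y$ on $Z_\delta(s)$ is therefore
$$S_\delta(s)=\frac{\sum_l\beta_l\omega(\tau_l)\psi\{(\tau_l-s)/\delta\}+O(\delta^a)}{2\omega(s)\{1-\psi(1)\}+o(1)}, \tag{25}$$
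uniformly in $s\in I$. Moment equivalence and Chebyshev's inequality, applied to the sample covariance and variance, give
$$P\{|\hat S_\delta(s)-S_\delta(s)|>x\}\le C/(n\delta^{2\nu}x^2),\qquad0<x\le1. \tag{26}$$

*Step 2: screening.* By (26), all errors on the grid are at most $(\log n)^{-2}$, except with probability $O(n^{-1/3}\log^4n)$. On that event, (25) shows that no point farther than $\sqrt{\delta_0}$ from all the $\tau_l$ passes the threshold. It also shows that exactly one point is selected near each $\tau_l$. Since $|\psi|$ has a well-separated maximum at zero, this point is within $o(\delta_0)$ of $\tau_l$, and its slope has the sign of $\beta_l$. Thus $\hat p=p$ and $|s_0-\tau_l|\le\delta_0/2$.

*Step 3: refinement.* Suppose that $|s_k-\tau_l|\le\delta_k/2$. The five candidates then belong to the fixed set of at most nine points of $(\delta_k/4)\mathbb Z$ within $\delta_k$ of $\tau_l$. One of them is within $\delta_k/8$ of $\tau_l$. Since $\psi(1/8)>\psi(1/4)$, (25) and (26) give $|s_{k+1}-\tau_l|\le\delta_k/4$, except on an event of probability at most $C/(n\delta_k^{2\nu})$.

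The moves from step $k$ onwards total at most $\delta_k$. Summing the failure probabilities of the earlier steps gives, uniformly in $k$,
$$P(|\hat\tau_l-\tau_l|>2\delta_k)\le o(1)+C/(n\delta_k^{2\nu}).$$
This proves the rate for the locations.

*Step 4: the coefficients.* Condition on the first half of the sample, and put $V'=(1,(T(\hat\tau_l))_l,T)$. With $\theta$ and $e$ as in the proof of Theorem 1,
$$Y=\langle\theta,V'\rangle+e+d,\qquad E(eV')=0,\qquad d=\sum_l\beta_l\{T(\tau_l)-T(\hat\tau_l)\}.$$
The bounds on $K$, $D$, $Q$ and $J$ obtained above are uniform for locations near the true ones. Lemma 1 shows that the estimator computed from $Y-d$ has error $O_P(\sqrt{v_n})$.

The estimator (2) is linear in the responses. With $P_n$ the empirical mean over the second half, the contribution of $d$ is
$$|P_n(\langle\hat w,V'\rangle d)|\le\langle\bar c,\hat w\rangle^{1/2}(P_nd^2)^{1/2}.$$
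Since $E\{T(s)-T(t)\}^2\le C|s-t|^{2\nu}$, Step 3 gives $P_nd^2=O_P(1/n)$. By (13), this contribution is also $O_P(\sqrt{v_n})$. Finally $v_n\asymp n^{-1/(2\nu+1)}$, and we let $c$ run over the coordinate vectors. ∎
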